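# A Short Proof of the Size Guarantee for a Doubly Robust Stationarity Test in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) usually presumes that the environment does not change while the data are collected. Wang et al. (2023) proposed a doubly robust test of this assumption. Their main theorem states that the test attains its nominal size when either the number of trajectories or the horizon diverges. In this paper, we give a short and self-contained proof. We stack the test statistic with finitely many bootstrap replicates and show, by one Lindeberg replacement, that each is asymptotically equally likely to be the smallest. This identifies every moment of the bootstrap p-value. The proof needs no martingale central limit theorem, exponential inequality for dependent data, covariance matrix estimate or Gaussian comparison. We also make the original rate condition precise, and show that the theorem is false under two looser readings of it.

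## 1. Introduction

Offline RL learns a policy from previously collected trajectories. Pooling observations over time is justified when the transition law is constant, and can mislead when it is not. Wang et al. (2023), henceforth WSW, test for constancy with a maximum of doubly robust CUSUM statistics, calibrated by a Gaussian multiplier bootstrap. Their Theorem 3.6 asserts that the type-I error converges to the nominal level.

**Motivations** The proof in WSW separates the statistic into an oracle martingale and five remainders. These are controlled with a Bernstein inequality for mixing sequences (Chen & Christensen, 2015) and a self-normalized martingale inequality (Bercu & Touati, 2008). The proof then shows that the predictable covariance matrix concentrates and invokes a high-dimensional martingale central limit theorem (Belloni & Oliveira, 2018). Finally, it estimates that matrix, compares two Gaussian laws and applies Nazarov's inequality. Most of this work serves to approximate two distributions separately, whereas the p-value depends only on the rank of the statistic among its replicates.

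**Related work** Related bootstrap tests for Markov decision processes (MDPs) appear in Shi et al. (2020) and Li et al. (2022). We know of no proof of the WSW theorem other than the original. Newer martingale approximations (Cattaneo et al., 2025; Su & Sun, 2026) address its central limit step, but not the remainders or the covariance estimates.

The devices we use are classical. The replacement method is due to Lindeberg (1922), and Rio (1995) develops it for mixing sequences. We smooth the maximum as in Chatterjee (2005) and Chernozhukov et al. (2013). Studying resampled statistics jointly and unconditionally goes back to Hoeffding (1952). Bücher & Kojadinovic (2019) develop this idea for bootstrap statistics with a weak limit, which ours need not have. Lemma A.2 is a weak form of the inequality of Nazarov (2003). Its proof adapts the monotonicity and hazard rate arguments of Chernozhukov et al. (2015; 2017).

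**Our contributions** We simplify the proof in three ways. First, we keep the estimated scores intact. Our replacement lemma requires only that their conditional means be small on average, so no martingale has to be extracted. Second, we apply the lemma to the statistic and its replicates together. The Gaussian target then has exactly independent and identically distributed blocks, and symmetry replaces covariance estimation. Third, the same lemma supplies the maximal inequality needed for studentization, a step that WSW only sketch. Beyond textbook facts, we quote only the standard mixing form of geometric ergodicity, which WSW also use.

## 2. Preliminaries

### 2.1. Data and Problem Formulation

We observe $N\ge2$ i.i.d. trajectories of an MDP over a horizon $T$, with rewards included in the states. Write $X_{i,j}=(A_{i,j},S_{i,j})$ for the action and state of subject $i$ at time $j$. Under the null hypothesis $H_0$, the law of $S_{i,j+1}$ given the history through $X_{i,j}$ is $p^*(\cdot|X_{i,j})$, for a kernel $p^*$ that does not depend on $j$. The behavior policy depends on the history only through the current state. This is implicit in WSW, who apply the mixing of the states to functions of state-action pairs.

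The subjects are split into a training set $\mathcal I_1$ and an evaluation set $\mathcal I_2$ of size $\lfloor N/2\rfloor$. Let $n=|\mathcal I_2|T$, so that $NT/3\le n\le NT$. List the evaluation transitions in lexicographic order of $(i,j)$. If the $m$th has index $(i,j)$, write
$$X_m=X_{i,j},\qquad Z_m=(X_{i,j},S_{i,j+1}),\qquad j_m=j.$$

### 2.2. The Doubly Robust Scores

Fix $\epsilon\in(0,1/2)$. The candidate change points are the integers $t\in[\epsilon T,(1-\epsilon)T]$. The test functions $h_1,\dots,h_B$ are neural networks with one hidden layer, a fixed number $K$ of sigmoid nodes and standard normal weights. Let $k=(t,b)$ range over the $d\le BT$ resulting pairs. We often suppress the dependence on $k$.

The subscript $-$ refers to the times $j<t$, and $+$ to the times $j\ge t$. Let $\omega^*_\pm$ be the average of the densities of $X_{i,j}$ over the corresponding segment. The training set yields estimators $\widehat p_\pm$ and $\widehat\omega_\pm$. Put
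$$\mu(x)=\int h_b(s')p^*(s'|x)ds',\qquad \widehat\mu_\pm(x)=\int h_b(s')\widehat p_\pm(s'|x)ds',\qquad \widehat\Delta=\widehat\mu_+-\widehat\mu_-.$$
Let $g$ be a reference density, which may depend on $t$ and on the training set. The scores are
$$\widehat\phi_\pm(x,s')=\operatorname{sgn}(\widehat\Delta(x))\,\{h_b(s')-\widehat\mu_\pm(x)\}\,\frac{g(x)}{\widehat\omega_\pm(x)}, \tag{1}$$
where ratios are zero wherever $g=0$. Define $\widetilde\phi_\pm$ by keeping the sign in Equation 1 and replacing $\widehat\mu_\pm,\widehat\omega_\pm$ in the other two factors by $\mu,\omega^*_\pm$.

## 3. Method

### 3.1. Test Statistic

Set
$$(\phi_{mk},w_{mk})=\begin{cases}\big(\widehat\phi_+(Z_m),\ \sqrt{t/(T-t)}\big), & j_m\ge t,\\ \big(\widehat\phi_-(Z_m),\ -\sqrt{(T-t)/t}\big), & j_m<t.\end{cases}$$
Then $\epsilon\le w_{mk}^2\le1/\epsilon$. Let $\widehat\sigma_k^2$ be the sample variance of $\phi_{1k},\dots,\phi_{nk}$. The statistic in Equation 8 of WSW is
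$$\widehat\Gamma=\max_k\frac1{\widehat\sigma_k}\Big(D_k+\frac1n\sum_m w_{mk}\phi_{mk}\Big),\qquad D_k=\frac{\sqrt{t(T-t)}}T\int|\widehat\Delta|\,g. \tag{2}$$

### 3.2. Bootstrap for the p-value

Let $e_m^q$, $q\ge1$, be i.i.d. standard normal variables independent of everything else. Define
$$\widehat\Gamma^q=\max_k\frac1{n\widehat\sigma_k}\sum_m e_m^qw_{mk}\phi_{mk},\qquad \widehat p=\frac1Q\sum_{q=1}^Q\mathbb I(\widehat\Gamma^q\ge\widehat\Gamma). \tag{3}$$
If some $\widehat\sigma_k$ vanishes, set all the statistics to zero.

These formulas correct three misprints in WSW. First, the earlier segment ends at $t-1$, as in their variance estimator. Second, the bootstrap carries the factor $\widehat\sigma_k^{-1}$, since otherwise rescaling $h_b$ would change $\widehat\Gamma^q$ but not $\widehat\Gamma$. Third, the inequality in $\widehat p$ is oriented so that large statistics are rejected. The orientation does not affect the theorem: when all $\widehat\sigma_k>0$, ties have probability zero and the other orientation gives $1-\widehat p$.

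### 3.3. Theoretical Analysis

Let $\mathcal G$ be generated by the split, the training data, the fitted functions and the test functions. It is independent of $(Z_m)_m$ and of the multipliers. Below, expectations and variances are conditional on $\mathcal G$. Bounds on $\mathcal G$-measurable quantities are required to hold for all $t$ and $b$ simultaneously, with probability tending to one. The estimation errors are
$$\delta_\pm(x)=d_{TV}\big(\widehat p_\pm(\cdot|x),p^*(\cdot|x)\big),\qquad \delta'_\pm(x)=\Big|\frac{g(x)}{\widehat\omega_\pm(x)}-\frac{g(x)}{\omega^*_\pm(x)}\Big|.$$

**Condition 3.1.** For some constant $C$, we have $g\le C\omega^*_\pm$ and $g\le C\widehat\omega_\pm$.

**Condition 3.2.** The states form a strictly stationary Markov chain. Unless $T$ is bounded, the chain is geometrically ergodic.

**Condition 3.3.** There are $\kappa_\pm,\kappa'_\pm\in(0,1/2)$ with $\kappa_\pm+\kappa'_\pm>1/2$ such that one of the following holds:

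(a) $\sup_x\delta_\pm(x)\le Cn^{-\kappa_\pm}$ and $d_{TV}(\widehat\omega_\pm,\omega^*_\pm)\le Cn^{-\kappa'_\pm}$;

(b) $\mathbb E\delta_\pm(X_m)^2\le Cn^{-2\kappa_\pm}$ and $\mathbb E\delta'_\pm(X_m)^2\le Cn^{-2\kappa'_\pm}$ whenever $j_m$ lies in the corresponding segment.

Condition 3.1 collects the ratio bounds that WSW state in their Condition 3.5 and in their explanation of Condition 3.2. Our Condition 3.2 combines their Conditions 3.3 and 3.4. We use it through the following fact (Bradley, 2005, Theorem 3.7). A stationary geometrically ergodic chain with kernel $P$ and marginal law $\pi$ satisfies, for some $\rho<1$,
$$\beta(l):=\int d_{TV}\big(P^l(s,\cdot),\pi\big)\,\pi(ds)\le C\rho^l. \tag{4}$$

Condition 3.3 is the rate requirement in their Condition 3.5. That condition specifies neither the distance between conditional laws nor the variables averaged over, so we cover two readings. Version (a) uses the usual total variation distance between kernels. Version (b) follows from the bounds used in their proof, where squared errors are averaged over the state-action pair and $g/(\widehat\omega_\pm\omega_\pm^*)$ is bounded.

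The inequality on the exponents is strict. Hence, by Markov's inequality, it suffices to have the squared rates in expectation over $\mathcal G$, either for the maximum over $t$ or, when $T$ is bounded, for each $t$. Appendix C shows that the theorem fails if uniformity in $t$ is dropped, or if the first half of (b) is paired with the second half of (a).

**Theorem 3.4** (Size; Theorem 3.6 of WSW)**.** *Let $H_0$ and Conditions 3.1–3.3 hold, and let $B=O((NT)^{c_1})$ for some $c_1>0$. Suppose that $\operatorname{Var}\widetilde\phi_\pm(Z_m)\ge\zeta$ for all $m$ and $k$, where $\zeta>0$ is a constant. If either $N\to\infty$ or $T\to\infty$, and $Q\to\infty$ at any rate, then for every $\alpha\in(0,1)$,*
$$\mathbb P(\widehat p\le\alpha)=\alpha+o(1).$$
*If instead $Q$ is fixed, then $Q\widehat p$ is asymptotically uniform on $\{0,\dots,Q\}$.*

The last assertion shows that $Q\to\infty$, which is tacit in WSW, is needed. The proof rests on the following observation. The $r$th moment of the ideal bootstrap p-value is the probability that $\widehat\Gamma$ is the smallest of $\widehat\Gamma,\widehat\Gamma^1,\dots,\widehat\Gamma^r$. We show that this probability tends to $1/(r+1)$, the $r$th moment of the uniform law. The complete argument is in Appendices A and B.

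## 4. Discussion

The proof separates the roles of the assumptions. The product of the two estimation rates is used once, to bound a bias that is deterministic given the training data. Elsewhere, any polynomial rate suffices. Ergodicity is used only to make an observation nearly independent of those more than $O(\log n)$ steps before it. Like the original theorem, our result gives no rate of convergence for the size and does not address power.

## A. Two Lemmas

We write $|x|$ for the largest absolute entry of a vector or matrix. The relation $a\lesssim b$ means $a\le C(\log n)^Cb$, uniformly in $m$ and $k$. The symbols $\widetilde O$ and $\widetilde O_p$ hide the same factors. All dimensions are at most polynomial in $n$. By a union bound on the tails, a centered Gaussian vector $\gamma$ with variances at most $v^2$ then satisfies $\mathbb E|\gamma|^3\lesssim v^3$.

For $f\in C^3$, let
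$$\|f\|=\max_{s=1,2,3}\ \sup_x\sum_{k_1,\dots,k_s}|\partial_{k_1}\cdots\partial_{k_s}f(x)|.$$
The smooth maximum $F(x)=\log\sum_ke^{x_k}$ satisfies
$$0\le F(x)-\max_kx_k\le\log(\dim x),\qquad \|F\|\le6. \tag{5}$$
The second bound holds because the $F_k=\partial_kF$ form a probability vector and $\partial_lF_k=F_k\{\mathbb I(k=l)-F_l\}$.

We use two properties of the data.

**(P1)** Given $X_m$, the transition $Z_m$ is independent of $Z_1,\dots,Z_{m-1}$.

**(P2)** For some $\ell=O(\log n)$, the joint law of $(Z_1,\dots,Z_{m-\ell})$ and $X_m$ is within $1/n$ in total variation of the product of their laws.

Property (P1) is the Markov property. In (P2), the two objects are independent unless transitions $m-\ell$ and $m$ belong to the same subject. Thus $\ell=T$ works for bounded $T$. Otherwise, the Markov property bounds the distance by $\beta(\ell-1)$, and Equation 4 applies.

**Lemma A.1** (Replacement)**.** *Let $\xi_m$ be a centered vector that is a function of $Z_m$ and $(e_m^q)_q$, with $\mathbb E(|\xi_m|^3\mid X_m)\lesssim1$. Put*
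$$W=\frac1{\sqrt n}\sum_m\xi_m,\qquad G\sim N\Big(0,\frac1n\sum_m\operatorname{Cov}\xi_m\Big),\qquad \eta=\max_{m,k}\mathbb E\big|\mathbb E(\xi_{mk}\mid X_m)\big|.$$
*Then for every $f$ with $\|f\|<\infty$,*
$$|\mathbb Ef(W)-\mathbb Ef(G)|\lesssim\|f\|\,(\eta+1/n)^{1/2}. \tag{6}$$
*Moreover, whether or not $\eta$ is small,*
$$\mathbb E|W|\lesssim1. \tag{7}$$

*Proof.* By scaling, assume $\|f\|\le1$. Let $\gamma_m\sim N(0,\operatorname{Cov}\xi_m)$ be independent of each other and of everything else. With $U_m=n^{-1/2}(\sum_{l<m}\xi_l+\sum_{l>m}\gamma_l)$, the difference in Equation 6 telescopes into $\sum_mE_m$, where
$$E_m=\mathbb Ef(U_m+\xi_m/\sqrt n)-\mathbb Ef(U_m+\gamma_m/\sqrt n).$$
Fix $m$, and set
$$u=\mathbb E(\xi_m\mid X_m),\qquad v=\mathbb E(\xi_m\xi_m^\top\mid X_m)-\operatorname{Cov}\xi_m.$$
These are centered functions of $X_m$ with $|u|,|v|\lesssim1$. Taylor's formula at $U_m$ and (P1) give
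$$E_m=\frac1{\sqrt n}\mathbb E\langle\nabla f(U_m),u\rangle+\frac1{2n}\mathbb E\langle\nabla^2f(U_m),v\rangle+\widetilde O(n^{-3/2}).$$

Now separate the recent past. Write $U_m=V+R$, where $R=n^{-1/2}\sum_{l\ge1,\ m-\ell<l<m}\xi_l$. Since $\ell\lesssim1$, we have $\mathbb E|R|^2\lesssim1/n$. Expanding at $V$ gives
$$E_m=\frac1{\sqrt n}\mathbb E\langle\nabla f(V),u\rangle+\frac1{2n}\mathbb E\langle\nabla^2f(V),v\rangle+\frac1{\sqrt n}\mathbb E\{R^\top\nabla^2f(V)u\}+\widetilde O(n^{-3/2}).$$
The vector $V$ depends on the data only through $Z_1,\dots,Z_{m-\ell}$. The first two expectations have integrands of size $\widetilde O(1)$, and would vanish if $V$ and $X_m$ were independent. By (P2), both expectations are $\widetilde O(1/n)$.

The third integrand is at most $|R|H$ in absolute value, where
$$H=\sum_{k,l}|\partial_k\partial_lf(V)|\,|u_k|\lesssim1.$$
If $V$ and $X_m$ were independent, the mean of $H$ would be at most $\eta$. Hence (P2) gives $\mathbb EH^2\lesssim\mathbb EH\lesssim\eta+1/n$. By the Cauchy–Schwarz inequality, $|E_m|\lesssim n^{-1}(\eta+1/n)^{1/2}$. Summing over $m$ proves Equation 6.

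For Equation 7, take $f(x)=F(x,-x)$. Then $\|f\|\le6$, $|x|\le f(x)$ and $\mathbb Ef(G)\lesssim1$. Since always $\eta\lesssim1$, Equation 6 gives $\mathbb Ef(W)\lesssim1$. □

**Lemma A.2** (Anti-concentration)**.** *Let $G$ be a centered Gaussian vector in $\mathbb R^d$ with variances $s_k^2\ge\epsilon$. For all $z\in\mathbb R$ and $u,y_0>0$,*
$$\mathbb P\big(z\le\max_kG_k\le z+u\big)\le(1+y_0)u/\sqrt\epsilon+de^{-y_0^2/2}.$$

*Proof.* Let $Y_k=G_k/s_k$, and let $J$ be the smallest index maximizing $Y_k-z/s_k$. On the event in question, $0\le Y_J-z/s_J\le u/\sqrt\epsilon$.

Fix $k$ and condition on the residuals $Y_l-\operatorname{Cov}(Y_l,Y_k)Y_k$, which are jointly independent of $Y_k$. As correlations are at most one, every difference $Y_k-Y_l$ is then a nondecreasing function of $Y_k$. So, up to a null set, $\{J=k\}=\{Y_k>\tau\}$ for some $\tau\in[-\infty,\infty]$.

The standard Mills ratio bound $\Phi'(y)\le(1+y_+)\{1-\Phi(y)\}$ shows that the density of $Y_k$ on $(\tau,y_0]$ is at most $(1+y_0)\{1-\Phi(\tau)\}$. Averaging over the residuals,
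$$\mathbb P\big(J=k,\ 0\le Y_k-z/s_k\le u/\sqrt\epsilon,\ Y_k\le y_0\big)\le\frac{(1+y_0)u}{\sqrt\epsilon}\,\mathbb P(J=k).$$
Sum over $k$ and add $\mathbb P(\max_kY_k>y_0)\le de^{-y_0^2/2}$. □

## B. Proof for Theorem 3.4

*Proof.* A union bound on the output weights of the networks gives
$$\mathbb P\big(\max_b\sup|h_b|>\log n\big)\le2BK\exp\{-(\log n)^2/(2K^2)\}\to0.$$
It therefore suffices to prove the theorem conditionally on $\mathcal G$, along an arbitrary sequence of realizations for which $|h_b|\le\log n$ and the assumed bounds hold. All fitted functions are now deterministic, and $|\widehat\phi_\pm|,|\widetilde\phi_\pm|\lesssim1$.

**Step 1.** We bound the means and variances of the scores. Let $c=\min_\pm(\kappa_\pm+\kappa'_\pm)-1/2$, which is positive and smaller than all four exponents. For $j_m$ in the relevant segment,
$$\mathbb E\delta_\pm(X_m)\lesssim n^{-c},\qquad\int\delta'_\pm\omega^*_\pm\lesssim n^{-c},\qquad\int\delta_\pm\delta'_\pm\omega^*_\pm\lesssim n^{-1/2-c}. \tag{8}$$
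Under Condition 3.3(a), this follows from $\delta'_\pm\omega^*_\pm\le C|\widehat\omega_\pm-\omega^*_\pm|$. Under (b), it follows from the Cauchy–Schwarz inequality.

We have $|\widehat\mu_\pm-\mu|\lesssim\delta_\pm$. The conditional mean of $\widehat\phi_\pm$ given the state-action pair is $\operatorname{sgn}(\widehat\Delta)(\mu-\widehat\mu_\pm)g/\widehat\omega_\pm$. Thus
$$|\mathbb E\phi_{mk}|\le\mathbb E\big|\mathbb E(\phi_{mk}\mid X_m)\big|\lesssim n^{-c}. \tag{9}$$
Writing $|\widehat\Delta|=\operatorname{sgn}(\widehat\Delta)\{(\widehat\mu_+-\mu)-(\widehat\mu_--\mu)\}$ in $D_k$ gives the double robustness identity
$$D_k+\frac1n\sum_mw_{mk}\mathbb E\phi_{mk}=\frac{\sqrt{t(T-t)}}T\sum_\pm\pm\int\operatorname{sgn}(\widehat\Delta)(\widehat\mu_\pm-\mu)\Big(\frac g{\omega^*_\pm}-\frac g{\widehat\omega_\pm}\Big)\omega^*_\pm. \tag{10}$$
By Equation 8, this quantity is $\widetilde O(n^{-1/2-c})$.

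Finally, $|\widehat\phi_\pm-\widetilde\phi_\pm|\lesssim\delta_\pm+\delta'_\pm$. Both scores are $\widetilde O(1)$, so their variances at $Z_m$ differ by $\widetilde O\big(\mathbb E(\delta_\pm+\delta'_\pm)(X_m)\big)$. Averaging over $m$ and using Equation 8, we obtain for large $n$
$$\sigma_k^2:=\frac1n\sum_m\operatorname{Var}\phi_{mk}\ge\zeta-\widetilde O(n^{-c})\ge\zeta/2. \tag{11}$$

**Step 2.** We put the statistic and its replicates in a common form. Set $\widehat\Gamma^0=\widehat\Gamma$ and $e_m^0=1$. For $q\ge0$, define vectors in $\mathbb R^d$ by
$$y_{mk}=\frac{w_{mk}(\phi_{mk}-\mathbb E\phi_{mk})}{\sigma_k},\qquad W^q=\frac1{\sqrt n}\sum_me_m^qy_m.$$
Equations 2 and 3 become
$$\sqrt n\,\widehat\Gamma^q=\max_k\frac{\sigma_k}{\widehat\sigma_k}(W_k^q+\Lambda_k^q),\qquad\Lambda_k^q=\frac{\sqrt n}{\sigma_k}\Big\{\mathbb I(q=0)D_k+\frac1n\sum_me_m^qw_{mk}\mathbb E\phi_{mk}\Big\}.$$
Equation 10 gives $|\Lambda^0|\lesssim n^{-c}$. For $q\ge1$, the vector $\Lambda^q$ is centered Gaussian, with variances $\widetilde O(n^{-2c})$ by Equation 9. Hence $\mathbb E|\Lambda^q|\lesssim n^{-c}$. Also, $\mathbb E|W^q|\lesssim1$ by Equation 7.

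Apply Equation 7 to the centered versions of $(\phi_{mk})_k$ and $(\phi_{mk}^2)_k$. The first two sample moments are then within $\widetilde O_p(n^{-1/2})$ of their expectations, uniformly in $k$. Together with Equation 9, this gives $\max_k|\widehat\sigma_k^2-\sigma_k^2|=\widetilde O_p(n^{-c})$. By Equation 11, all $\widehat\sigma_k$ are positive with probability tending to one, and $\max_k|\sigma_k/\widehat\sigma_k-1|=\widetilde O_p(n^{-c})$. Therefore, for each fixed $q\ge0$,
$$\sqrt n\,\widehat\Gamma^q=\max_kW_k^q+\widetilde O_p(n^{-c}). \tag{12}$$

**Step 3.** Fix $r\ge1$, on which constants may now depend. For $0\le a\le r$, let $\mathcal E_a$ be the event that $\widehat\Gamma^a$ is strictly the smallest of $\widehat\Gamma^0,\dots,\widehat\Gamma^r$. We show that
$$\mathbb P(\mathcal E_a)\ge\frac1{r+1}-o(1). \tag{13}$$

In Lemma A.1, take $\xi_m=(e_m^0y_m,\dots,e_m^ry_m)$. Then $W=(W^0,\dots,W^r)$, and $\eta\lesssim n^{-c}$ by Equation 9. The identity $\mathbb E(e_m^qe_m^{q'})=\mathbb I(q=q')$ holds for all $q,q'\ge0$, *including the index zero*. Hence the blocks $G^0,\dots,G^r$ of the Gaussian target are i.i.d. Their coordinates have variance at least $\epsilon$, because $w_{mk}^2\ge\epsilon$.

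Let $\lambda=n^{c/8}$ and $L=1+\log d$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For $x=(x^0,\dots,x^r)$, put
$$\operatorname{gap}(x)=\min_{q\ne a}\big(\max_kx_k^q-\max_kx_k^a\big),\qquad f(x)=\prod_{q\ne a}\chi\big(F(\lambda x^q)-F(\lambda x^a)-L\big).$$
Equation 5 and the chain rule give
$$\mathbb I\{\operatorname{gap}(x)\ge2L/\lambda\}\le f(x)\le\mathbb I\{\operatorname{gap}(x)>1/\lambda\},\qquad\|f\|\lesssim\lambda^3.$$
The error in Equation 12 is $o_p(1/\lambda)$, and the error in Equation 6 is $\widetilde O(\lambda^3n^{-c/2})=o(1)$. Consequently,
$$\mathbb P(\mathcal E_a)\ge\mathbb Ef(W)-o(1)\ge\mathbb Ef(G)-o(1)\ge\mathbb P\{\operatorname{gap}(G)\ge2L/\lambda\}-o(1).$$
By symmetry, $\mathbb P\{\operatorname{gap}(G)\ge0\}\ge1/(r+1)$. Condition on $G^a$ and apply Lemma A.2 to each other block, with $z=\max_kG_k^a$, $u=2L/\lambda$ and $y_0=\sqrt{2\log(dn)}$. This gives
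$$\mathbb P\{0\le\operatorname{gap}(G)<2L/\lambda\}\lesssim1/\lambda+1/n,$$
and Equation 13 follows.

**Step 4.** Let $p_\infty=\mathbb P(\widehat\Gamma^1\ge\widehat\Gamma^0\mid Z_1,\dots,Z_n)$. The replicates are conditionally i.i.d., so
$$\mathbb Ep_\infty^r=\mathbb P\big(\widehat\Gamma^q\ge\widehat\Gamma^0\text{ for }q=1,\dots,r\big).$$
The event on the right contains $\mathcal E_0$ and is disjoint from the pairwise disjoint events $\mathcal E_1,\dots,\mathcal E_r$. Equation 13 thus bounds its probability from both sides, and $\mathbb Ep_\infty^r\to1/(r+1)$ for every $r$. Since $p_\infty\in[0,1]$, it converges in law to the uniform distribution.

Given the data, $Q\widehat p$ is binomial with parameters $Q$ and $p_\infty$. Hence $\mathbb E(\widehat p-p_\infty)^2\le1/(4Q)$, which proves the assertion for $Q\to\infty$. For fixed $Q$ and $0\le i\le Q$,
$$\mathbb P(Q\widehat p=i)\to\int_0^1\binom Qi x^i(1-x)^{Q-i}dx=\frac1{Q+1}.\qquad□$$

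## C. Notes on Condition 3.3

This appendix is not needed for the proof. It shows that two looser readings of the rate condition in WSW make the theorem false.

Take a single action, i.i.d. uniform states on $[0,1]$, $g=1$, and one fixed increasing sigmoid test function $h$. Let $\nu(s')=2s'$ and $v=\int h\nu-\int h>0$. Use the true nuisance functions before $t$. After $t$, choose $u_t\in[0,1/2]$ and set
$$\widehat p_+(s'|x)=1-\theta(x)+\theta(x)\nu(s'),\qquad\widehat\omega_+=1+\tfrac12\mathbb I_{[0,u_t)}-\tfrac12\mathbb I_{[u_t,2u_t)},$$
where $\theta=1$ on $[0,u_t)$ and $\theta=1/n$ elsewhere. Then $\widehat\Delta=v\theta>0$. Conditions 3.1 and 3.2 and the variance assumption hold, and the sum of integrals in Equation 10 equals $vu_t(1/3-1/n)$.

The scores are bounded, and their variances are at least $\frac49\operatorname{Var}h(S_{i,j})$. By Equation 7, the $\widehat\sigma_k$ are bounded away from zero and infinity with probability tending to one. The same equation gives, for a constant $c'>0$,
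$$\widehat\Gamma\ge c'\max_tu_t-\widetilde O_p(n^{-1/2}),\qquad\widehat\Gamma^1=\widetilde O_p(n^{-1/2}).$$
Whenever $\max_tu_t\ge n^{-2/5}$, we therefore have $\mathbb E\widehat p\to0$, and the true null is rejected with probability tending to one. This happens in both of the following cases.

**Mixed norms.** Take $u_t=n^{-2/5}$ for every $t$. Then $\{\mathbb E\delta_+(X_m)^2\}^{1/2}=O(n^{-1/5})$ and $d_{TV}(\widehat\omega_+,\omega_+^*)=O(n^{-2/5})$. The exponents sum to $3/5>1/2$.

**Rates for each $t$ separately.** Take $N=2$ and $T\to\infty$. Let $u_t=1/2$ at one candidate chosen uniformly at random during training, and $u_t=0$ at all others. For every $t$, both $\sup_x\delta_+(x)^2$ and $d_{TV}^2(\widehat\omega_+,\omega_+^*)$ have unconditional mean $O(1/n)$.
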